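# A Single-Iteration Proof of the Greedy Rate for Structurally Constrained Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for fitting sparse or low rank models build their solution one simple piece at a time. Tewari, Ravikumar and Dhillon [1] covered a large family of them with one theorem, which bounds the error after $T$ greedy steps by an explicit multiple of $1/T$. The usual proofs carry an error estimate through the whole run, by a recursion, an induction or a weighted sum. We prove the theorem, with the same constant, by examining only the iteration $t$ at which $t$ times the error is largest. There the bound follows from one cancellation. The same argument gives the Banach space version with an explicit constant. Separately, we show that the constant in the main theorem is optimal, which determines how a misprinted definition in [1] must be read.

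## 1 Introduction

High dimensional estimation often comes down to minimizing a smooth convex loss over the convex hull of some elementary objects, called atoms [2]. Projecting onto this hull can be expensive even when finding the atom best aligned with a given direction is cheap. This favors the greedy method of Frank and Wolfe [3], which repeatedly moves toward such an atom. The main theorem of [1] gives its rate of convergence for every set of atoms and every norm.

The proofs we know all start from a classical inequality for the progress made in one step [3, 4]. They differ in how they turn it into a rate. The proof in [1] optimizes the step size and arrives at a quadratic *recursion*. Jaggi [5] uses the step size $2/(t+2)$, in the tradition of open loop rules [6], and argues by *induction*. This is the proof presented in [7, Theorem 4.4], and it remains the standard reference in recent work [8]. A third approach forms a *weighted sum* of the inequalities for all the steps [9, 10]. Its most compact form uses $t(t+1)$ times the error as a potential [11, Theorem 3.7]. The induction and the potential argument are the simplest earlier proofs known to us, and the closest to ours.

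In this paper, we show that the error need not be tracked from step to step. The theorem says that $t$ times the error is bounded, so we look where this quantity is largest. At that iteration, the previous error can be replaced by a multiple of the current one. The one-step inequality then becomes a linear inequality in a single unknown, and its solution is the theorem. The one-step inequality and the trial step size come from the works above, and passing to an extremal index is a familiar general device. What we contribute is their combination, which we have not seen used for this theorem. The earlier proofs are already short, and the saving is the removal of their second half.

The complete proof is in Section 4. Section 5, on which the proof does not depend, shows that its constant cannot be lowered. Section 6 treats Banach spaces.

## 2 Preliminaries

Fix a nonempty compact set $\mathcal A\subset\mathbb R^p$ of atoms, with convex hull $\mathcal C_{\mathcal A}$, and a scale $\kappa>0$. Signed coordinate vectors, for instance, generate the $\ell_1$-ball, and normalized rank-one matrices generate the trace norm ball. No symmetry of $\mathcal A$ is assumed.

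We write $S=\kappa\mathcal C_{\mathcal A}$. For an arbitrary norm $\|\cdot\|$, put $\|\mathcal A\|=\sup_{\mathbf a\in\mathcal A}\|\mathbf a\|$. Any two points of $S$ are then at distance at most $2\kappa\|\mathcal A\|$.

## 3 Problem Setup

Given a convex differentiable function $f$, the task is to solve

$$\min_{\mathbf x\in S} f(\mathbf x). \tag{1}$$

In [1] the constraint is written as $\|\mathbf x\|_{\mathcal A}\le\kappa$, using the gauge of $\mathcal C_{\mathcal A}$. This describes $S$ whenever $\mathbf 0\in\mathcal C_{\mathcal A}$. In every case, $S$ is the set on which the algorithm and the proof in [1] operate.

### 3.1 Smoothness

The rate depends on how far $f$ can rise above its tangent planes within $S$.

**Definition 1.** *The restricted smoothness constant $L=L_{\|\cdot\|}(f;S)$ is the least $L\ge 0$ such that, for all $\mathbf x,\mathbf y\in S$ and $\alpha\in[0,1]$,*

$$f(\mathbf x+\alpha(\mathbf y-\mathbf x))\le f(\mathbf x)+\alpha\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\frac L2\,\alpha^2\|\mathbf y-\mathbf x\|^2. \tag{2}$$

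We assume that $L$ is finite, since otherwise there is no bound to prove.

**Remark 1.** *(Normalization)* Inequality (2) is the one used in the proof in [1, Eq. (6)], and it agrees with [1, Definition 2] for $r=2$. The displayed formula [1, Eq. (3)] omits the factor $1/2$. This has to be a misprint: Section 5 shows that the theorem is false if that formula is taken literally.

## 4 Greedy Algorithm and Analysis

We recall the method of [1]. Ties may be broken arbitrarily.

---

**Algorithm 1** Greedy minimization of $f$ over $\kappa\mathcal C_{\mathcal A}$

Start from any $\mathbf x_0\in\kappa\mathcal A$. For $t=0,1,2,\dots$:

1. Choose $\mathbf a_t\in\mathcal A$ minimizing $\langle\nabla f(\mathbf x_t),\mathbf a\rangle$.
2. Choose $\mathbf x_{t+1}$ minimizing $f$ on the segment from $\mathbf x_t$ to $\kappa\mathbf a_t$.

---

**Theorem 1** ([1, Theorem 1]). *Let $f$ be convex and differentiable, let $\mathbf x^\star$ solve (1), and fix any norm. The iterates of Algorithm 1 belong to $S$, and for every $T\ge1$,*

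$$f(\mathbf x_T)-f(\mathbf x^\star)\le\frac KT,\qquad\text{where } K=8\kappa^2\,L_{\|\cdot\|}(f;S)\,\|\mathcal A\|^2 .$$

*Proof.* The iterates stay in $S$ because $S$ is convex. Put $\delta_t=f(\mathbf x_t)-f(\mathbf x^\star)\ge0$, and **choose $t\in\{1,\dots,T\}$ maximizing $t\delta_t$.**

Write $\mathbf x=\mathbf x_{t-1}$ and $\mathbf y=\kappa\mathbf a_{t-1}$. The greedy choice and convexity give

$$\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle\le\langle\nabla f(\mathbf x),\mathbf x^\star-\mathbf x\rangle\le-\delta_{t-1}.$$

The line search does at least as well as the step $\alpha=2/(t+1)$. Hence (2), with $\|\mathbf y-\mathbf x\|\le2\kappa\|\mathcal A\|$, and then the choice of $t$, yield

$$(t+1)\delta_t\;\le\;(t-1)\delta_{t-1}+\frac K{t+1}\;\le\; t\delta_t+\frac K{t+1}. \tag{3}$$

Cancelling $t\delta_t$ leaves $\delta_t\le K/(t+1)$. Therefore $T\delta_T\le t\delta_t\le K$. $\square$

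**Remark 2.** *(What has been removed)* The first inequality in (3) is the classical one-step estimate. Earlier proofs need it at every iteration and then do further work.

- The recursion in [1] must check that the optimized step lies in $[0,1]$, using a bound on $\delta_1$ and monotonicity. It must then solve $\delta_{t+1}\le\delta_t-\delta_t^2/K$.
- The induction in [5, 7] needs a base case, an induction hypothesis, and the auxiliary inequality $(t+1)(t+3)\le(t+2)^2$.
- The potential argument in [11] introduces quadratic weights, telescopes $T$ inequalities, and bounds the accumulated remainders.

Here the estimate is used once, and the quantity we maximize is the one the theorem asks us to bound.

**Remark 3.** *(Variants)* The proof applies unchanged when the line search is replaced by the step $2/(t+2)$ from $\mathbf x_t$, or when $2\kappa\|\mathcal A\|$ is replaced by the diameter of $S$. For Algorithm 1 it also gives the denominator $T+2$ of [5]. Maximize $(t+2)\delta_t$ instead, and use $\alpha=2/(t+3)$ if $t\ge2$ and $\alpha=1$ if $t=1$.

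## 5 A Special Case

**Sparse non-negative vectors.** Take $\mathcal A=\{\mathbf e_1,\dots,\mathbf e_p\}$, $\kappa=1$ and the $\ell_1$-norm, one of the cases discussed in [1]. Then $S$ is the probability simplex and Theorem 1 gives the bound $8L/T$.

The order $1/T$ is known to be optimal [5]. The constant is a finer question. For Euclidean norms and open loop steps, numerical computations up to a hundred iterations improve the standard guarantee by a factor between two and three [12]. In the generality of Theorem 1, no improvement is possible.

**Proposition 2.** *For every $c\in(0,8)$ there are integers $p,T\ge1$, a convex differentiable $f:\mathbb R^p\to\mathbb R$, and a run of Algorithm 1 on the probability simplex $S$ such that*

$$f(\mathbf x_T)-f(\mathbf x^\star)>\frac{c\,L_{\|\cdot\|_1}(f;S)}{T}.$$

The construction is given in the appendix. The literal formula [1, Eq. (3)] defines $L/2$ rather than $L$, so it would make the theorem assert the bound $4L/T$ here. Proposition 2 rules this out. Under that formula, Theorem 1 holds with $16$ in place of $8$, and with no smaller constant.

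## 6 Extension to Infinite Dimensional Banach Spaces

Now let the atoms lie in a Banach space and have norm at most $R$. Take $\kappa=1$ and $S=\operatorname{conv}(\mathcal A)$, and let $f$ be convex and Fréchet differentiable. Algorithm 1 still makes sense with $\langle\cdot,\cdot\rangle$ read as the duality pairing, provided that the greedy minimum is attained, as is assumed in [1].

**Definition 2.** *For $r\in[1,2]$, let $L_r$ be the least non-negative constant for which (2) holds with its last term replaced by $(L_r/r)\,\alpha^r\|\mathbf y-\mathbf x\|^r$.*

The next statement is [1, Theorem 2] with its constant made explicit. Rates under Hölder smoothness can also be obtained from weighted sums [10].

**Theorem 3.** *If $L_r$ is finite, then for every $T\ge1$,*

$$f(\mathbf x_T)-\inf_S f\le\frac{K_r}{T^{r-1}},\qquad\text{where } K_r=\frac{(4R)^rL_r}{r}.$$

The proof, in the appendix, uses the same trial step and the same cancellation for all $r$.

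## 7 Future Work

Faster rates are known when the feasible set is curved or the objective satisfies a growth condition; see [8] for an overview. Their proofs often involve nonlinear recursions, and it would be useful to know which of them reduce to a single extremal iteration. We also leave open whether the constant in Theorem 3 is optimal for $1<r<2$.

## Appendix

## A Proofs

*Proof of Proposition 2.* We prescribe values and gradients at the vertices so that the algorithm walks from each vertex to the next, and then we interpolate. The interpolation adapts the constructions of [13] and [14, Theorem 2.4], using a different quadratic form at each vertex.

**The data.** Choose $\gamma\in(c/4,2)$, then $\epsilon\in(0,1)$ and an integer $m\ge2$, such that

$$\gamma(1+\epsilon)^2<2,\qquad \gamma(1-1/m)>c/4 .$$

Put $\theta=1-\epsilon^2/2$ and $p=mn$, where $n$ is large. Implied constants below depend only on $\gamma,\epsilon,m$. The indices $i,k$ range over $\{n,\dots,p\}$, and $\mathbf h(j)$ denotes the $j$th coordinate of $\mathbf h$.

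For $i<p$ define

$$f_i=\frac\gamma i,\qquad \mathbf u_i=\mathbf e_i+\sum_{j=1}^{i-1}\theta^{\,i-1-j}\mathbf e_j,\qquad \mathbf g_i=f_i\mathbf u_i .$$

Also set $f_p=n^{-3/2}$ and $\mathbf g_p=\mathbf 0$. Every $\mathbf g_i$ lies in the subspace $W=\{\mathbf h:\mathbf h(p)=0\}$. On $W$, the oscillation $\operatorname{osc}(\mathbf h)=\max_j\mathbf h(j)-\min_j\mathbf h(j)$ is at least $\|\mathbf h\|_\infty$.

With the convention $\mathbf h(p+1)=0$, define positive definite quadratic forms

$$Q_i(\mathbf h)=(1+\epsilon)\Big(\mathbf h(i+1)^2+\frac2\epsilon\sum_{j\ne i+1}\mathbf h(j)^2\Big).$$

Writing $a=|\mathbf h(i+1)|$ and $b=\big(\sum_{j\ne i+1}\mathbf h(j)^2\big)^{1/2}$, the Cauchy–Schwarz inequality gives

$$\operatorname{osc}(\mathbf h)^2\le(a+\sqrt2\,b)^2\le Q_i(\mathbf h). \tag{4}$$

**Compatibility.** We claim that, for large $n$ and all $i\ne k$,

$$f_i-f_k-\langle\mathbf g_k,\mathbf e_i-\mathbf e_k\rangle>\tfrac12Q_i(\mathbf g_k-\mathbf g_i). \tag{5}$$

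The right side is $O(n^{-2})$, because $\|\mathbf u_i\|_2=O(1)$. The left side equals

$$\begin{cases} f_i & \text{if } k<i,\\ f_i-\theta^{\,k-1-i}f_k & \text{if } i<k<p,\\ f_i-f_p & \text{if } k=p.\end{cases}$$

For $i<p$ we have $f_i\ge\gamma/(mn)$, and the middle expression is at least $(1-\theta)f_i$ when $k\ge i+2$. So, unless $k=i+1<p$, the left side is at least $n^{-3/2}$ for large $n$, and (5) holds.

Suppose now that $k=i+1<p$. The left side is $\gamma/(i(i+1))=\gamma i^{-2}+O(i^{-3})$. Moreover,

$$\mathbf u_{i+1}-\mathbf u_i=\mathbf e_{i+1}-(1-\theta)\sum_{j=1}^{i-1}\theta^{\,i-1-j}\mathbf e_j .$$

Since $(1-\theta)^2/(1-\theta^2)\le1-\theta=\epsilon^2/2$, we get $Q_i(\mathbf u_{i+1}-\mathbf u_i)\le(1+\epsilon)^2$. The vector $\mathbf g_{i+1}-\mathbf g_i$ differs from $f_i(\mathbf u_{i+1}-\mathbf u_i)$ by $O(i^{-2})$ in Euclidean norm. The right side of (5) is therefore at most $\frac12\gamma^2(1+\epsilon)^2i^{-2}+O(i^{-3})$. As $\gamma(1+\epsilon)^2<2$, the claim follows.

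**The function.** For $\mathbf g\in W$ and $\mathbf x\in\mathbb R^p$, let

$$\psi_i(\mathbf g)=\langle\mathbf g,\mathbf e_i\rangle-f_i+\tfrac12Q_i(\mathbf g-\mathbf g_i),\qquad \psi=\max_i\psi_i,$$

$$f(\mathbf x)=\max_{\mathbf g\in W}\big(\langle\mathbf g,\mathbf x\rangle-\psi(\mathbf g)\big).$$

The last maximum is attained because $\psi$ is continuous and grows quadratically. The function $f$ is convex, being a maximum of affine functions.

By (4), each $\psi_i$, and hence $\psi$, satisfies

$$\psi(\mathbf g+\lambda\mathbf h)\le(1-\lambda)\psi(\mathbf g)+\lambda\psi(\mathbf g+\mathbf h)-\tfrac12\lambda(1-\lambda)\operatorname{osc}(\mathbf h)^2$$

for $\mathbf g,\mathbf h\in W$ and $\lambda\in[0,1]$. Let $\mathbf g$ attain the maximum defining $f(\mathbf x)$. Comparing it with $\mathbf g+\lambda\mathbf h$, dividing by $\lambda$ and letting $\lambda\downarrow0$, we obtain

$$\langle\mathbf g+\mathbf h,\mathbf x\rangle-\psi(\mathbf g+\mathbf h)\le f(\mathbf x)-\tfrac12\operatorname{osc}(\mathbf h)^2 .$$

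Consequently, for every $\mathbf y\in\mathbb R^p$,

$$0\le f(\mathbf y)-f(\mathbf x)-\langle\mathbf g,\mathbf y-\mathbf x\rangle\le\sup_{\mathbf h\in W}\Big(\langle\mathbf h,\mathbf y-\mathbf x\rangle-\tfrac12\operatorname{osc}(\mathbf h)^2\Big).$$

The supremum is at most $\frac12\|\mathbf y-\mathbf x\|_1^2$, so $f$ is differentiable with $\nabla f(\mathbf x)=\mathbf g$. If $\mathbf x,\mathbf y\in S$, the coordinates of $\mathbf y-\mathbf x$ sum to zero, and so $\langle\mathbf h,\mathbf y-\mathbf x\rangle\le\frac12\operatorname{osc}(\mathbf h)\|\mathbf y-\mathbf x\|_1$. The supremum is then at most $\frac18\|\mathbf y-\mathbf x\|_1^2$. Thus $L\le1/4$.

Inequality (5) says that $\psi_i(\mathbf g_k)<\psi_k(\mathbf g_k)$ for $i\ne k$. Hence the bound

$$\langle\mathbf g,\mathbf e_k\rangle-\psi(\mathbf g)\le f_k-\tfrac12Q_k(\mathbf g-\mathbf g_k)$$

is an equality at $\mathbf g=\mathbf g_k$. It follows that $f(\mathbf e_k)=f_k$ and $\nabla f(\mathbf e_k)=\mathbf g_k$. In particular, $\mathbf x^\star=\mathbf e_p$ minimizes $f$ on all of $\mathbb R^p$.

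**The run.** Start at $\mathbf e_n$, and suppose the current point is $\mathbf e_i$ with $i\le p-2$. The gradient $\mathbf g_i$ is non-negative and vanishes in coordinate $i+1$, so $\mathbf e_{i+1}$ is a valid greedy atom. Since $\langle\mathbf g_{i+1},\mathbf e_{i+1}-\mathbf e_i\rangle=0$, the point $\mathbf e_{i+1}$ also minimizes $f$ on the segment from $\mathbf e_i$ to $\mathbf e_{i+1}$. We take it as the next iterate.

After $T=p-1-n$ steps the run reaches $\mathbf e_{p-1}$. As $n\to\infty$,

$$T\big(f(\mathbf x_T)-f(\mathbf x^\star)\big)=(mn-1-n)\Big(\frac\gamma{mn-1}-n^{-3/2}\Big)\longrightarrow\gamma\Big(1-\frac1m\Big)>\frac c4 .$$

Since $c/4\ge cL$, any sufficiently large $n$ proves the proposition. $\square$

*Proof of Theorem 3.* The infimum of $f$ on $S$ is finite, because $S$ is bounded and $f$ lies above its tangent plane at $\mathbf x_0$. Put $\delta_t=f(\mathbf x_t)-\inf_Sf\ge0$, and choose $t\in\{1,\dots,T\}$ maximizing $t^{r-1}\delta_t$. Since $r\le2$, this choice again ensures $(t-1)\delta_{t-1}\le t\delta_t$.

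With $\mathbf x=\mathbf x_{t-1}$, the greedy choice and convexity give

$$\langle\nabla f(\mathbf x),\mathbf a_{t-1}-\mathbf x\rangle=\inf_{\mathbf z\in S}\langle\nabla f(\mathbf x),\mathbf z-\mathbf x\rangle\le-\delta_{t-1}.$$

Comparing the line search with $\alpha=2/(t+1)$, and using $\|\mathbf a_{t-1}-\mathbf x\|\le2R$, we get

$$(t+1)\delta_t\le(t-1)\delta_{t-1}+\frac{K_r}{(t+1)^{r-1}}\le t\delta_t+\frac{K_r}{(t+1)^{r-1}} .$$

Hence $\delta_t\le K_r/(t+1)^{r-1}$, and $T^{r-1}\delta_T\le t^{r-1}\delta_t\le K_r$. $\square$
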